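# A Contraction Proof of the Convergence of the One Shot Method for Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaland, De Los Reyes and Gauger analyse the One Shot method for the solid fuel ignition model and the stationary viscous Burgers equation through a doubly augmented Lagrangian. We give a direct proof by contraction, for both problems in one and two space dimensions. Suppose that their contractivity assumptions and parameter inequalities hold along the path of the iterates, or at a solution of the optimality system close to the starting point. Then the method converges R-linearly to a strict local minimizer, provided $t(1+\kappa)\mu<2\gamma$. Here $t\le1$ is the step length, $\mu$ the regularization parameter, $\gamma$ the preconditioner, and $\kappa<1$ is explicit. This covers full steps for $\gamma\ge\mu$, and steps $t\le1/2$ for their whole range $\gamma>\mu/2$. A periodic orbit for the Burgers equation shows that full steps need not converge on that whole range. Their exact penalty, descent and angle statements are reproved without any additional restriction on $\gamma$.

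## 1 Introduction

This paper concerns the problem

$$\min\ f(y,u):=\tfrac12\|y-z_d\|_{L^2}^2+\tfrac\mu2\|u\|_{L^2}^2\quad\text{s.t.}\quad e(y,u)=0, \tag{P}$$

where $\mu>0$, $z_d\in L^2$, and $e$ is a nonlinear elliptic operator. The One Shot method, which goes back to Ta'asan [3], advances the state, the adjoint and the control together by one step each.

In finite dimensions, Hamdi and Griewank [4, 5] showed that this step is a descent direction for an exact penalty function. Their approach was recently extended to inequality constraints in [6]. Kaland, De Los Reyes and Gauger [1] carried it over to Hilbert spaces for two model problems. (See also their later article [2]; all comparisons here are with [1].) A second approach studies the eigenvalues of the linearized iteration, see Griewank [7] and Bonazzoli, Haddar and Vu [8, 9]. A third tracks the errors of the state and the adjoint inside an outer optimization method, see [10, 11]. These approaches also reach weakly regularized problems, which the hypotheses of [1] exclude and which are not treated here.

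Our argument rests on one observation. In the problems of [1], the control acts on the state, the state on the adjoint, and the adjoint on the control. The inequalities assumed in [1] force the gain $\kappa$ of this cycle to be less than one. That single fact makes the iteration a contraction, under a step condition, and makes the reduced Hessian positive definite. The convergence proof therefore needs no penalty function, angle condition, level sets, eigenvalue analysis or second order hypothesis. Its tool, a weighted maximum norm for a block iteration, is classical [12].

One statement of [1] has to be corrected. Lemma 6 there asserts convergence for every $\gamma>\mu/2$, but its proof only shows that the step is a descent direction. For full steps the assertion is false, even if all hypotheses hold at every iterate (Theorem 3). Theorem 2 proves convergence under the condition $t(1+\kappa)\mu<2\gamma$, whose factor $1+\kappa$ is sharp.

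Sections 2 and 3 introduce the model problems and the iteration. Section 4.1 contains the complete convergence proof. Section 4.2 recovers the statements of [1] on the augmented Lagrangian, and Section 5 gives the counterexample.

**Notation.** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, with $d\le2$ unless stated otherwise. We put $Y=H_0^1(\Omega)$, with scalar product $\int\nabla v\cdot\nabla w$, and $U=L^2(\Omega)$. Both spaces are vector valued for the two-dimensional Burgers equation. Points of $Z=Y\times Y\times U$ are written $z=(y,p,u)$. The symbol $\|\cdot\|$ denotes the norm of the relevant space or the operator norm, and a star on an operator denotes the Hilbert space adjoint. Let $E:Y\to U$ be the embedding and $R=(-\Delta)^{-1}:H^{-1}\to Y$ the Riesz map, so that $E^*=R|_U$.

## 2 Problem statement

For each model we specify a state iteration $G(y,u)$, an adjoint iteration $N_y(y,p)$, and an invertible operator $F(y)$ on $Y$ with $Re(y,u)=F(y)(y-G(y,u))$. The iterations are those of [1]. We also record numbers $a,b>0$ with $\|F\|^2\le ab$, where $b$ is constant.

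### 2.1 The solid fuel ignition model

Here $e(y,u)=-\Delta y-\delta e^y-u$ with $\delta>0$, and

$$F=I,\qquad G=R(\delta e^y+u),\qquad N_y=R(\delta pe^y+y-z_d),\qquad a=b=1. \tag{1}$$

For $d\le2$, Trudinger's inequality $\|y\|_{L^r}\le C\sqrt r\,\|y\|$, $2\le r<\infty$, holds [15]. The exponential series therefore converges in every such $L^r$, uniformly on bounded subsets of $Y$. Hence $G$ and $N_y$ are smooth.

For completeness we include the existence theorem of [1], with the usual direct proof.

**Theorem 1.** *Let $d$ be arbitrary. If some feasible pair satisfies $e^y\le M$ a.e., then $f$ attains its minimum over all such pairs.*

*Proof.* Along a minimizing sequence, $u_k$ and $e^{y_k}$ are bounded in $L^2$, so $y_k=R(\delta e^{y_k}+u_k)$ is bounded in $Y$. For a subsequence, $u_k\rightharpoonup u$, $y_k\rightharpoonup y$ and $y_k\to y$ a.e. Then $e^y\le M$, and $e^{y_k}\to e^y$ in $L^2$ by dominated convergence. So $(y,u)$ is feasible, and it is optimal by weak lower semicontinuity. ∎

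**Remark 1.** For $3\le d\le6$, replace the exponential by a smooth function $\chi$ with bounded $\chi',\chi''$ that agrees with it on $(-\infty,\ln M]$, and use $\chi'(y)$ in $N_y$. The embedding $Y\subset L^3$ and dominated convergence show that $G$ and $N_y$ are $C^1$. Sections 3 and 4 then apply to the modified problem. It coincides with the original one wherever the bound $e^y\le M$ assumed in [1] holds.

### 2.2 The stationary viscous Burgers equation

Here $e(y,u)=-\Delta y+(y\cdot\nabla)y-u$, with the viscosity normalized as in [1], and

$$F=R(-\Delta+y\cdot\nabla),\qquad G=F^{-1}Ru,\qquad N_y=(F^*)^{-1}R\big(y-z_d-(\nabla y)^Tp\big). \tag{2}$$

The operator $-\Delta+y\cdot\nabla:H_0^1\to H^{-1}$ is an isomorphism. For $d=1$ this follows with an integrating factor. For $d=2$ it holds for every $y\in L^r$ with $r>2$, by [14]. Thus $F$ is invertible, and $G$ and $N_y$ are smooth.

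Let $C_*$ be a constant with $|\int(y\cdot\nabla)w\cdot v|\le C_*\|y\|\|w\|\|v\|$. Then $\|F\|\le1+C_*\|y\|$. By the Cauchy–Schwarz inequality we may take

$$a=1+\|y\|^2,\qquad b=1+C_*^2.$$

## 3 General setting of the One Shot Method

Fix $\gamma>0$ and a step length $0<t\le1$. The iteration is

$$z_{k+1}=\Phi(z_k):=z_k+t\,s(z_k),\qquad s=\begin{pmatrix}s_1\\ s_2\\ s_3\end{pmatrix}=\begin{pmatrix}G(y,u)-y\\ N_y(y,p)-p\\ -(\mu u+Ep)/\gamma\end{pmatrix}. \tag{3}$$

The algorithm of [1] is the case $t=1$. We write $N_{yy}$ and $N_{yp}$ for the partial derivatives of $N_y$.

Let $L=f-\langle e(y,u),p\rangle$ be the Lagrangian. In both models, differentiation gives

$$\nabla L=(F^*s_2,\ Fs_1,\ -\gamma s_3),\qquad FG_u=E^*. \tag{4}$$

In particular, $s=0$ is the optimality system.

The hypotheses of [1] involve constants $\alpha,\beta>0$ and $0\le\rho<1$. With $\theta=1-\rho$ they read

$$\|G_y\|\le\rho,\qquad \|N_{yp}\|\le\rho, \tag{5a}$$

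$$\alpha\theta>a+\frac{\alpha^2}{2\mu}\|G_u\|^2+\frac\beta2\|N_{yy}\|, \tag{5b}$$

$$\beta\theta>b+\frac\beta2\|N_{yy}\|, \tag{5c}$$

together with $\gamma>\mu/2$. Conditions (5b) and (5c) are (29a,b) of [1] for the ignition model and (40a,b) of [1] for the Burgers equation. The further hypotheses (26) and (41) of [1] will not be needed.

We shall use the reduced functional twice. Let $\bar z$ satisfy (5a) and $s_1=s_2=0$. The derivative of $(s_1,s_2)$ with respect to $(y,p)$ is block triangular, with invertible diagonal blocks $G_y-I$ and $N_{yp}-I$. By the implicit function theorem, near $\bar z$ the equation $s_1=0$ defines a $C^1$ map $y(u)$, and then $s_2=0$ defines a $C^1$ map $p(u)$. Locally, (P) is therefore the minimization of

$$j(u):=f(y(u),u)=L(y(u),p(u),u).$$

By (4),

$$\nabla j(u)=\mu u+Ep(u). \tag{6}$$

## 4 Convergence Analysis

Let $D\subset Z$ be any nonempty set at each point of which (5) holds. Put

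$$c=\|E\|,\qquad g=\sup_D\|G_u\|,\qquad n=\sup_D\|N_{yy}\|,\qquad \kappa=\frac{c\,g\,n}{\mu\theta^2}.$$

### 4.1 Convergence of the iteration

**Lemma 1.** *We have $\kappa<1$.*

*Proof.* From (5b) and (5c) we read off

$$g^2\le\frac{2\mu\theta}{\alpha},\qquad n\le\frac{2\alpha\theta}{\beta},\qquad n\le2\Big(\theta-\frac b\beta\Big).$$

The last two bounds give $bn^2\le4\alpha\theta\,\frac b\beta(\theta-\frac b\beta)\le\alpha\theta^3$. At any point of $D$, set $x=\alpha\|G_u\|^2$. Then (4) and (5b) give

$$c^2\le ab\|G_u\|^2<b\Big(\theta x-\frac{x^2}{2\mu}\Big)\le\frac{b\mu\theta^2}{2}.$$

Multiplying the bounds for $c^2$, $g^2$ and $n^2$ yields $(cgn)^2<\mu^2\theta^6$. Hence $\kappa<\theta\le1$. ∎

**Lemma 2.** *Suppose that*

$$t(1+\kappa)\mu<2\gamma. \tag{7}$$

*Then there are an equivalent norm $|\cdot|$ on $Z$ and a number $q<1$ such that $|\Phi'(z)\zeta|\le q|\zeta|$ for all $z\in D$ and $\zeta\in Z$.*

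*Proof.* Put $\sigma=\min\{\mu,\,2\gamma/t-\mu\}$, so that $|1-t\mu/\gamma|=1-t\sigma/\gamma$. By Lemma 1 and (7), $\sigma>\kappa\mu=cgn/\theta^2$. We can therefore choose weights with

$$\omega_1>g/\theta,\qquad \omega_2>n\omega_1/\theta,\qquad c\,\omega_2<\sigma.$$

Define $|(w,v,h)|=\max\{\|w\|/\omega_1,\ \|v\|/\omega_2,\ \|h\|\}$. If $|(w,v,h)|\le1$, the three components of $\Phi'(z)(w,v,h)$ satisfy

$$\begin{aligned}
\|(1-t)w+tG_yw+tG_uh\|&\le(1-t\theta)\omega_1+tg<\omega_1,\\
\|(1-t)v+tN_{yp}v+tN_{yy}w\|&\le(1-t\theta)\omega_2+tn\omega_1<\omega_2,\\
\|(1-t\mu/\gamma)h-(t/\gamma)Ev\|&\le1-t(\sigma-c\,\omega_2)/\gamma<1.
\end{aligned}$$

The middle expressions do not depend on $z$, which proves the claim. ∎

**Theorem 2.** *Let (5) hold on $D$ and let (7) hold. The latter is the case if $t=1$ and $\gamma\ge\mu$, and also if $t\le1/2$ and $\gamma>\mu/2$.*

1. *If the segments $[z_k,z_{k+1}]$ lie in $D$, then $z_k$ converges R-linearly to a zero $z^*$ of $s$.*
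2. *If $z^*\in D$ is a zero of $s$, then $z_k$ converges R-linearly to $z^*$ for every $z_0$ sufficiently close to $z^*$.*

*In both cases $(y^*,u^*)$ is a strict local minimizer of (P).*

*Proof.* In the first case, Lemma 2 and the mean value inequality give $|z_{k+2}-z_{k+1}|\le q|z_{k+1}-z_k|$. So $z_k$ has a limit $z^*$, with

$$|z_k-z^*|\le\frac{q^k}{1-q}|z_1-z_0|,$$

and $s(z^*)=0$ by continuity.

In the second case, continuity shows that $\Phi'$ has norm at most $(1+q)/2$ on a $|\cdot|$-ball around $z^*$. So $\Phi$ is a contraction of this ball into itself, with fixed point $z^*$.

In both cases $z^*\in\overline D$, so the bounds $\rho$, $g$ and $n$ hold at $z^*$. Differentiating $y(u)=G(y(u),u)$ and $p(u)=N_y(y(u),p(u))$ at $u^*$ gives $\|y'\|\le g/\theta$ and $\|p'\|\le ng/\theta^2$. By (6), $j$ is $C^2$, $\nabla j(u^*)=0$, and

$$(\nabla^2j(u^*)h,h)\ge\Big(\mu-\frac{cgn}{\theta^2}\Big)\|h\|^2=\mu(1-\kappa)\|h\|^2.$$

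Thus $u^*$ is a strict local minimizer of $j$. ∎

**Remark 2.** Conditions (5b) and (5c) entered only through Lemma 1. Theorem 2 therefore remains true under (5a), (7) and $\kappa<1$, which do not involve $\alpha$ and $\beta$.

### 4.2 The augmented Lagrangian

The remaining statements of [1] concern the function

$$L^a=L+\tfrac\alpha2\|s_1\|^2+\tfrac\beta2\|s_2\|^2.$$

By (4), its derivative in the direction $\zeta=(w,v,h)$ is

$$\begin{aligned}(\nabla L^a,\zeta)={}&(s_2,Fw)+(Fs_1,v)-\gamma(s_3,h)\\&+\alpha\big(s_1,(G_y-I)w+G_uh\big)+\beta\big(s_2,N_{yy}w+(N_{yp}-I)v\big).\end{aligned} \tag{8}$$

Exactness follows by evaluating (8) in a single direction, the Newton direction of $(s_1,s_2)$. The use of Newton directions for exact penalty functions is familiar from [13, Chapter 4].

**Lemma 3.** *Suppose that at a point $\bar z$ we have (5a) and*

$$\alpha\beta\theta^2>\|F\|\big(\|F\|+\beta\|N_{yy}\|\big). \tag{9}$$

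*Then $\nabla L^a(\bar z)=0$ if and only if $s(\bar z)=0$. Moreover, $\bar z$ is a (strict) local minimizer of $L^a$ if and only if $s_1(\bar z)=s_2(\bar z)=0$ and $(\bar y,\bar u)$ is a (strict) local minimizer of (P). Condition (9) follows from (5b) and (5c).*

*Proof.* After a slight increase of $\rho$, conditions (5a) and (9) hold near $\bar z$. At such a point write $\varphi=\|F\|$ and $\nu=\|N_{yy}\|$, and define $\zeta=(w,v,0)$ by

$$(G_y-I)w=s_1,\qquad N_{yy}w+(N_{yp}-I)v=s_2.$$

Then $\|w\|\le\|s_1\|/\theta$ and $\|v\|\le\|s_2\|/\theta+\nu\|s_1\|/\theta^2$. So (8) gives

$$(\nabla L^a,\zeta)\ge\Big(\alpha-\frac{\varphi\nu}{\theta^2}\Big)\|s_1\|^2-\frac{2\varphi}\theta\|s_1\|\|s_2\|+\beta\|s_2\|^2. \tag{10}$$

By (9), this quadratic form is positive definite. Hence $\nabla L^a=0$ forces $s_1=s_2=0$, and then $s_3=0$ by (8). The converse is immediate from (8).

For the second claim we may thus assume $s_1(\bar z)=s_2(\bar z)=0$. By the inverse function theorem, $(s_1,s_2,u)$ are $C^1$ coordinates near $\bar z$, ranging over a product of balls. In these coordinates $\zeta$ is the radial field $(s_1,s_2,0)$. By (10), $L^a$ increases strictly along each ray $\tau\mapsto(\tau s_1,\tau s_2,u)$, $0\le\tau\le1$, with $(s_1,s_2)\ne0$. Its value at $\tau=0$ is $j(u)$. Therefore

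$$L^a(y,p,u)\ge j(u),\quad\text{with equality exactly for }(y,p)=(y(u),p(u)).$$

This proves the second claim.

Finally, (5b) and (5c) give

$$\alpha\beta\theta^2>\Big(a+\frac{\beta\nu}2\Big)\Big(b+\frac{\beta\nu}2\Big)\ge ab+\beta\nu\sqrt{ab}\ge\varphi^2+\beta\nu\varphi.\qquad∎$$

For $F=I$, condition (9) is the hypothesis of [1, Lemma 3]. The second order condition that [1] uses for local minimality is not required.

The descent estimate below is the computation of [1, Lemma 4], written for both models at once. Let $m(z)$ be the least of three numbers: the differences between the two sides of (5b) and of (5c), and $\gamma-\mu/2$.

**Lemma 4.** *Let $\gamma>\mu/2$. There is a constant $C=C(\alpha,\beta,\gamma,\mu)$ such that, at every $z\in D$,*

$$-(\nabla L^a,s)\ge m(z)\|s\|^2\ge\frac{m(z)}C\,\|\nabla L^a\|\,\|s\|.$$

*Proof.* Taking $\zeta=s$ in (8) gives

$$\begin{aligned}-(\nabla L^a,s)\ge{}&\alpha\theta\|s_1\|^2+\beta\theta\|s_2\|^2+\gamma\|s_3\|^2\\&-\big(2\sqrt{ab}+\beta\|N_{yy}\|\big)\|s_1\|\|s_2\|-\alpha\|G_u\|\|s_1\|\|s_3\|.\end{aligned}$$

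By Young's inequality, the subtracted terms total at most

$$a\|s_1\|^2+b\|s_2\|^2+\tfrac\beta2\|N_{yy}\|\big(\|s_1\|^2+\|s_2\|^2\big)+\tfrac{\alpha^2}{2\mu}\|G_u\|^2\|s_1\|^2+\tfrac\mu2\|s_3\|^2.$$

This proves the first inequality. By (5) we have $\|F\|^2\le\alpha\beta$, $\|G_u\|^2\le2\mu/\alpha$ and $\|N_{yy}\|\le2$. So (8) also gives $\|\nabla L^a\|\le C\|s\|$. ∎

The angle condition thus holds on every subset of $D$ on which $m$ is bounded away from zero. By continuity, this is so near each point of $D$. It is also so under the hypotheses of [1, Lemma 5], where $G_u$ is constant and the inequalities hold with a uniform bound in place of $\|N_{yy}\|$.

## 5 A counterexample for full steps

Besides (5) and $\gamma>\mu/2$, Lemma 6 of [1] assumes its inequality (41), which in our notation is

$$(p,Fs_1)\le\tfrac\alpha2\|s_1\|^2+\tfrac\beta2\|s_2\|^2. \tag{11}$$

This cannot hold on a whole neighbourhood of a zero of $s$ satisfying (5a). Indeed, use the coordinates $(s_1,s_2,u)$, take $s_2=0$ and let $s_1\to0$ from all directions. This gives $p(u)=0$, hence $y(u)=z_d$, for an open set of controls, although $y$ determines $u$. We therefore read (11) as a condition on the iterates.

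**Theorem 3.** *Consider the Burgers equation on $(0,1)$ with $\mu=t=1$, $\alpha=\beta=2$, $C_*=1/4$ and $0<\rho\le1/10$. Let $D$ be a sufficiently small ball around $0\in Z$. For every $\gamma$ such that $\varepsilon:=2\gamma-1$ is less than and sufficiently close to $\pi^{-4}$, there is a $z_d\in L^2$ with the following properties. Condition (5) holds on $D$, and (3) has an orbit of period two in $D$ on which (11) holds.*

*Proof.* The value $C_*=1/4$ is admissible because $\|y\|_{L^\infty}\le\|y\|/2$. At $z=0$, $z_d=0$ we have

$$G_y=N_{yp}=0,\qquad \|G_u\|=\pi^{-1},\qquad \|N_{yy}\|=\pi^{-2}.$$

There all inequalities in (5) are strict. They therefore persist on a ball $D$ for all small $z_d$.

Write $\|\cdot\|_2$ for the $L^2$ norm. On $H^2\cap H_0^1$ consider

$$J(\eta)=\varepsilon\|\eta''\|_2^2+\|\eta\eta'\|_2^2-\|\eta\|_2^2 .$$

Poincaré's inequality for $\eta^2$ gives $\|\eta\eta'\|_2^2\ge\|\eta\|_2^4$, so $J$ is coercive. It is weakly lower semicontinuous because $H^2$ embeds compactly in $C^1[0,1]$. Since $\varepsilon\pi^4<1$, it is negative at small nonzero multiples of $\sin\pi x$. Hence $J$ has a minimizer $\eta\ne0$. With $Q=\eta\eta'$, the Euler–Lagrange equation gives $\eta\in H^4$ and

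$$\varepsilon\eta''''=\eta+\eta Q',\qquad \eta=\eta''=0\ \text{ at }0\text{ and }1. \tag{12}$$

Define

$$z^\pm=\big(\pm\eta,\ Q\pm\varepsilon\eta'',\ -Q\pm\eta''\big),\qquad z_d=Q''-\varepsilon(\eta\eta'''+2\eta'\eta'').$$

By (2), a full step from $(y,p,u)$ to $(\hat y,\hat p,\hat u)$ is determined by

$$-\hat y''+y\hat y'=u,\qquad -\hat p''-(y\hat p)'=y-z_d-y'p,\qquad \hat u=u-(u+p)/\gamma.$$

Insert $z^+$ as the old point and $z^-$ as the new one. The first and third equations hold identically, and the second reduces to (12). Replacing $\eta$ by $-\eta$ preserves (12) and $z_d$ and exchanges $z^+$ and $z^-$. Thus $\Phi(z^\pm)=z^\mp$.

Now let $\varepsilon\uparrow\pi^{-4}$. From $J(\eta)<0$ and $\|\eta''\|_2\ge\pi^2\|\eta\|_2$ we get

$$\|\eta\|_2^2<1-\varepsilon\pi^4,\qquad \varepsilon\|\eta''\|_2^2<\|\eta\|_2^2.$$

So $\eta\to0$ in $H^2$, and $\|Q'\|_2=O(\|\eta\|_2^2)$. Since $\eta'''$ has mean zero, (12) gives

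$$\varepsilon\|\eta'''\|_2\le\varepsilon\|\eta''''\|_2\le(1+o(1))\|\eta\|_2.$$

Consequently $z_d\to0$ in $L^2$ and $z^\pm\to0$ in $Z$.

At $z^\pm$ we have $\|F\|=1+o(1)$, $\|p\|\le(1+o(1))\|\eta\|_Y$ and $\|s_1\|=2\|\eta\|_Y$. The left side of (11) is thus at most $(2+o(1))\|\eta\|_Y^2$. The right side is at least $4\|\eta\|_Y^2$. ∎

**Remark 3.** In this example (7) reads $\varepsilon>\kappa$. Moreover $\kappa\to\pi^{-4}$ as $\rho$, $z_d$ and the radius of $D$ tend to zero. Hence $\kappa$ in (7) cannot be replaced by $\lambda\kappa$ for any fixed $\lambda<1$.

## 6 Conclusions

For both model problems, the hypotheses (5) bound the gain of the cycle of control, state and adjoint by $\kappa<1$. Together with the step condition (7), this gives linear convergence to a strict local minimizer in the two situations of Theorem 2, and the augmented Lagrangian plays no part in the proof. The exact penalty, descent and angle properties of [1] follow separately from formula (8). The claim that full steps converge for all $\gamma>\mu/2$ fails, and (7) is a sharp replacement for it.
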